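\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Nearly sharp comparison estimates for mixed min-max values\\ of bounded canonical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Talagrand bounded the gap between the Rademacher and Gaussian complexities of a finite set in terms of $\sqrt{R_2R_\infty}$, where $R_p$ is the $\ell_p$-radius of the set. Sharma sharpened this parameter to $R_4$. We find how far estimates of this kind can go when the supremum is replaced by the value, in mixed strategies, of a zero-sum game whose payoffs form a canonical process. For independent, bounded, standardized coordinates with vanishing third moments, the largest possible gap is
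$\min\{\sqrt{R_2R_\infty},\,R_2^{1/3}R_4^{2/3}\}$,
up to factors polylogarithmic in the size of the game and in $R_2/R_\infty$. Thus Talagrand's parameter remains valid for games, while $R_4$ does not. For coefficients in $\{-1,1\}^n$, the power $n^{1/4}$ common to both estimates is attained by games of polynomial size, although it is known to be unnecessary for a single supremum.
\end{abstract}

\section{Introduction}

\noindent A standard way to study the canonical process $\{\langle \xi,t\rangle\}_{t\in T}$ is to replace $\xi$ by a standard Gaussian vector $G=(g_1,\dots,g_n)$ and to bound the resulting error. In this paper $\xi$ always has independent coordinates which satisfy
\begin{align}\label{eq:class}
\E\xi_i=0,\qquad \E\xi_i^2=1,\qquad |\xi_i|\le M\ \text{ a.s.}
\end{align}
The letters $c,C$ stand for positive constants which depend only on $M$ and may change from line to line. We write $R_p=R_p(T)=\max_{t\in T}\|t\|_p$. Our starting point is the following pair of dimension-free estimates, from \cite{Tal02} and \cite[Theorem 3.9]{Sha23}.

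\begin{theorem}[Talagrand; Sharma]\label{thm:old}
Let $T\subset\R^n$ be finite.
\begin{enumerate}
\item If $\xi$ is a Rademacher vector, then
\[
\Big|\E\max_{t\in T}\langle \xi,t\rangle-\E\max_{t\in T}\langle G,t\rangle\Big|\le C\sqrt{R_2R_\infty}\,(\log|T|)^{3/4}.
\]
\item If $\xi$ satisfies \eqref{eq:class} and $\E\xi_i^3=0$ for all $i$, then the same difference is at most
\[
C\max\{R_4(\log|T|)^{3/4},\,R_\infty\log|T|\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:sup}
One always has $R_4\le\sqrt{R_2R_\infty}$, and for $T\subset\{-1,1\}^n$ both parameters equal $n^{1/4}$. For a single supremum this power of $n$ can be removed. By the recent central limit theorems for rectangles \cite[Theorem 1]{CCKK26}, \cite[Theorem 1.1]{HC26} (see also \cite{GZ26,LM26}), the distribution functions of the two maxima differ by at most $Cn^{-1/2}\log^{3/2}(e|T|)$ for such $T$. Integrating over an interval of length $C\sqrt{n\log(en|T|)}$, and using sub-Gaussian tails outside it, one finds that the expectations differ by at most $C\log^2(en|T|)$.
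\end{remark}

\noindent In applications to convex programs with random data \cite{TH15,OT18}, one meets the infimum over one convex set of a supremum over another. We study the case in which both sets are convex hulls of finitely many points, so that $\log|T|$ keeps its meaning. Let $A$ and $B$ be disjoint finite sets, and let $T=(t^{ab})_{a\in A,b\in B}$ be an array of vectors in $\R^n$. Put $|T|=|A||B|$ and $R_p(T)=\max_{a,b}\|t^{ab}\|_p$. With $\Delta_A,\Delta_B$ denoting the probability simplices, define
\begin{align}
v_T(x):=\min_{p\in\Delta_A}\max_{q\in\Delta_B}\sum_{a,b}p_aq_b\langle x,t^{ab}\rangle,
\qquad e_\xi(T):=\E v_T(G)-\E v_T(\xi).
\end{align}
Thus $v_T(x)$ is the von Neumann value of the matrix $X(x)=(\langle x,t^{ab}\rangle)_{a,b}$. When there is only one row, it is the supremum in Theorem \ref{thm:old}.

\medskip
\noindent We show that the improvement in Remark \ref{rem:sup} is impossible once the second player is present, and we identify the correct geometric parameter. For $0<\rho_\infty\le\rho_4\le\rho_2$ set
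\begin{align}
\Psi(\rho):=\min\big\{\sqrt{\rho_2\rho_\infty},\ \rho_2^{1/3}\rho_4^{2/3}\big\}.
\end{align}
Our results are the following.
\begin{itemize}
\item For $n\ge2$ and $C\log n\le u\le n/C$, Theorem \ref{thm:lower}(1) gives an array in $\{-1,1\}^n$ with $\log|T|\le u$ and
\[
e_\xi(T)\ge c\,n^{1/4}u^{3/4}\big/\sqrt{\log(n/u)}
\]
for every $\xi$ satisfying \eqref{eq:class}. Apart from the denominator, this is the right-hand side in Theorem \ref{thm:old}. It holds however many moments $\xi$ shares with $G$.
\item Theorem \ref{thm:lower}(2) gives, for every $\rho$, an array with $R_p(T)\le\rho_p$ for $p=2,4,\infty$, with $\log|T|\le C\log(e\rho_2/\rho_\infty)$, and with $e_\xi(T)\ge c\Psi(\rho)$ for every such $\xi$. In particular, the $R_4$ estimate fails for games by a polynomial factor.
\item Theorem \ref{thm:upper} shows that these examples are extremal up to logarithms. If in addition $\E\xi_i^3=0$ for all $i$, then every array with $R_p(T)\le\rho_p$ for $p=2,4,\infty$ satisfies
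\[
|e_\xi(T)|\le C\,\Psi(\rho)\log^2(e|T|\rho_2/\rho_\infty).
\]
The powers of the logarithm in the upper and lower bounds do not match.
\end{itemize}

\noindent We know of no earlier comparison estimate for the mixed value of a general array. Peccati and Turchi \cite{PT21} compare min-max statistics over pure strategies, and Cosson and Massouli\'e \cite{CM26} study the mixed value of random matrices such as those with independent Gaussian entries.

\medskip
\noindent In our examples, $v_T$ is the distance from a random point to a polytope with few vertices, measured in a norm which has few facets and dominates the Euclidean norm. A bounded vector lies in the polytope with high probability, whereas a Gaussian vector is far from it.

For the upper bound we perturb the game at random and compute the density of its saddle point. This density is a product of Gibbs weights and one determinant. One extra Gaussian observation compensates for the determinant, so that the Gaussian coordinates become conditionally log-concave. Stein's method then bounds the error by the information that the observations carry about these coordinates.

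Several ingredients come from earlier work. Gao and Zhang \cite{GZ26} control second-order Gaussian terms for maxima through Gumbel noise and the convexity of the resulting cells. He and Cheng \cite{HC26} use log-concavity of smoothed Gibbs weights for a similar purpose. The density of a perturbed optimizer is obtained by inverting the optimality conditions in \cite{CMS11,TPM16}, and a related Jacobian enters the universality proof for linear programs in \cite{ZL26}. Gaining convexity from a Gaussian observation is the mechanism of stochastic localization \cite{Eld13}. Lindeberg replacement in random order is taken from \cite{DZ20}.

\medskip
\noindent The plan is as follows.
\begin{itemize}
\item Section \ref{sec:2} introduces the perturbed game and the one-dimensional tools.
\item Section \ref{sec:3} contains the construction, followed by the proof of the upper bound.
\item Section \ref{sec:4} compares the results with Theorem \ref{thm:old} and records what remains open.
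\end{itemize}

\section{Background material}\label{sec:2}

\subsection{Smooth approximation and Gibbs measures}

The value of a matrix game is $1$-Lipschitz with respect to the entrywise maximum norm $\|\cdot\|_\infty$. Hence the sub-Gaussian maximal inequality gives, for arrays $T,T'$ of the same shape,
\begin{align}\label{eq:trivial}
|e_\xi(T)-e_\xi(T')|\le C R_2(T-T')\sqrt{\log(e|T|)}.
\end{align}

Let $N=|A|+|B|$ and identify $\R^N$ with $\R^A\times\R^B$. Let $\zeta\in\R^N$ have independent Gumbel coordinates, that is, $\PP(\zeta_j\le t)=\exp(-e^{-t})$. Note that $\PP(|\zeta_j|>t)\le2e^{-t}$, so that $\E\|\zeta\|_\infty\le C\log(2N)$. For $\lambda\ge1$ define
\begin{align}
F(x,\zeta):=\min_{p\in\Delta_A}\max_{q\in\Delta_B}\Big[\langle p,X(x)q\rangle+\frac\lambda2\|p\|_2^2-\langle\zeta_A,p\rangle-\frac\lambda2\|q\|_2^2+\langle\zeta_B,q\rangle\Big].
\end{align}
There is a unique saddle point $z=(p,q)$. Introduce the skew-symmetric operator
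\[
J(x)(p,q):=(X(x)q,\,-X(x)^{\top}p),
\]
which is linear in $x$. A point $z\in\Delta_A\times\Delta_B$ is the saddle point exactly when, for some $\alpha=\alpha_A\one_A+\alpha_B\one_B$ with $\alpha_A,\alpha_B\in\R$,
\begin{align}\label{eq:kkt}
\lambda z_j=\big(\zeta_j-(J(x)z)_j-\alpha_j\big)_+\qquad\text{for all }j\in A\cup B.
\end{align}

We write $S$ for the support of $z$, and put $s_A=|S\cap A|$ and $s_B=|S\cap B|$. Let $\Delta_S$ be the set of points of $\Delta_A\times\Delta_B$ with support $S$, and let $\nu_S$ be the uniform probability measure on $\Delta_S$. Let $E_S$ be the $(|S|-2)$-dimensional linear space parallel to $\Delta_S$, and let $\Pi_S$ be the orthogonal projection onto it. Set
\[
K_S(x):=\lambda^{-1}\Pi_SJ(x)\Pi_S .
\]
Finally, with $y=\lambda z+J(x)z$, define two Gibbs measures by
\[
\mu_{x,z}(a):=\frac{e^{-y_a}}{\sum_{a'\in A}e^{-y_{a'}}}\quad(a\in A),\qquad
\mu_{x,z}(b):=\frac{e^{-y_b}}{\sum_{b'\in B}e^{-y_{b'}}}\quad(b\in B).
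\]
For fixed $z$ the vector $y$ is affine in $x$. Therefore each weight $\mu_{x,z}(j)$ is log-concave in $x$.

If $K,H$ are skew-symmetric, then $(\Id+K)^\top(\Id+K)=\Id+K^\top K$. It follows that $\|(\Id+K)^{-1}\|_{\rm op}\le1$ and
\begin{align}\label{eq:det}
0\le\log\det(\Id+K)\le\tfrac12\|K\|_{\HS}^2,\qquad
\Big|\frac{d^2}{ds^2}\log\det(\Id+K+sH)\Big|\le\|H\|_{\HS}^2 .
\end{align}
For the last inequality, note that the derivative equals $-\operatorname{tr}\big[((\Id+K+sH)^{-1}H)^2\big]$.

\begin{lemma}[Properties of $F$]\label{lem:F}
The following hold.
\begin{enumerate}
\item For every $\zeta$, the function $F(\cdot,\zeta)$ has a Lipschitz gradient.
\item For every $x$, the saddle point has the following density with respect to $\sum_S\nu_S$:
\begin{align}\label{eq:density}
f_x(z)=s_As_B\,\lambda^{|S|-2}\det(\Id+K_S(x))\prod_{j\in S}\mu_{x,z}(j).
\end{align}
\item Let $\Theta(p,q)=(p,-q)$ and $w_i=\Pi_SJ(e_i)z$. For every $x$, almost surely,
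\begin{align}\label{eq:second}
\partial_i^2F(x,\zeta)=-\lambda^{-1}\big\langle\Theta w_i,(\Id+K_S(x))^{-1}w_i\big\rangle .
\end{align}
Moreover $\|w_i\|_2^2\le|S|\tau_i^2$, where $\tau_i:=\max_{a,b}|t_i^{ab}|$.
\item If each row and each column of $T$ occurs at least $\lambda$ times, then
\[
|F(x,\zeta)-v_T(x)|\le\tfrac12+2\|\zeta\|_\infty .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The saddle point satisfies $\langle\lambda z+J(x)z-\zeta,z'-z\rangle\ge0$ for all $z'\in\Delta_A\times\Delta_B$. Let $z'=(p',q')$ be the saddle point at $x'$, and add the two corresponding inequalities. By skew-symmetry we get $\lambda\|z-z'\|_2\le\|J(x'-x)z'\|_2$, so $z$ is Lipschitz in $x$. The saddle point property also gives
\[
\langle p',X(x'-x)q\rangle\le F(x',\zeta)-F(x,\zeta)\le\langle p,X(x'-x)q'\rangle .
\]
Hence $\partial_iF=\langle p,X(e_i)q\rangle$, which is Lipschitz.

(2) By \eqref{eq:kkt}, a point $z\in\Delta_S$ is the saddle point exactly when, for some $\alpha$,
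\[
\zeta_j=y_j+\alpha_j\quad(j\in S),\qquad \zeta_j\le y_j+\alpha_j\quad(j\notin S).
\]
Consider the affine map $(z,\alpha_A,\alpha_B)\mapsto(y+\alpha)_S$. Its linear part is block triangular for the decomposition $\R^S=E_S\oplus\operatorname{span}\{\one_{S\cap A},\one_{S\cap B}\}$. Its Jacobian is therefore
\[
\sqrt{s_As_B}\,\lambda^{|S|-2}\det(\Id+K_S(x))>0 .
\]
The Lebesgue density of $(z,\alpha_A,\alpha_B)$ on $\Delta_S\times\R^2$ is this Jacobian multiplied by
\[
\prod_{j\in S}e^{-y_j-\alpha_j}\prod_{j\in A\cup B}\exp(-e^{-y_j-\alpha_j}).
\]
The integral of the last product in $\alpha_A,\alpha_B$ is $(s_A-1)!\,(s_B-1)!\prod_{j\in S}\mu_{x,z}(j)$. Since $\Delta_S$ has volume $\sqrt{s_As_B}/((s_A-1)!\,(s_B-1)!)$, we obtain \eqref{eq:density}.

(3) For a given $S$, the vector $\zeta_S$ determines $(z,\alpha)$. So, almost surely, all the inequalities for $j\notin S$ are strict. By continuity, the support is then constant near $x$. Differentiating $\Pi_S(\lambda z+J(x)z-\zeta)=0$, and using $\partial_iz\in E_S$, gives $\lambda(\Id+K_S(x))\partial_iz=-w_i$. Differentiating the formula for $\partial_iF$ gives $\partial_i^2F=\langle\Theta J(e_i)z,\partial_iz\rangle$. As $\Theta$ commutes with $\Pi_S$, \eqref{eq:second} follows. The bound on $w_i$ holds because every coordinate of $J(e_i)z$ has modulus at most $\tau_i$.

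(4) Take an optimal $p$ for the unperturbed game and spread it evenly over identical rows. Then $\|p\|_2^2\le1/\lambda$, which gives the upper bound on $F$. The lower bound is symmetric.
\end{proof}

\noindent The next lemma says that the saddle point is sparse. Its first step is the sampling argument of \cite{Alt94,LY94}.

\begin{lemma}[Size of the support]\label{lem:sparse}
There is an absolute constant $C_0$ with the following property. If $W\ge1$, $\|X(x)\|_\infty\le W$ and $\lambda\ge C_0W^2\log^2(2N)$, then $\PP(|S|>200\lambda)\le e^{-\lambda}$.
\end{lemma}

\begin{proof}
Write $X=X(x)$ and $\ell=\lceil8W^2\log(2N)\rceil$. Given $q\in\Delta_B$, sample $\ell$ columns independently from $q$. Hoeffding's inequality and a union bound show that some average of $\ell$ columns is within $1/2$ of $Xq$ in the maximum norm. Let $\mathcal N\subset\R^A$ consist of all averages of $\ell$ columns, shifted by $j\one_A$ for an integer $j$ with $|j|\le5\lambda$. This set is not random, and $|\mathcal N|\le11\lambda N^\ell$.

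Outside an event of probability $2Ne^{-2\lambda}$ we have $\|\zeta\|_\infty\le2\lambda$. Then \eqref{eq:kkt} gives $|\alpha_A|\le4\lambda$, so some $\kappa\in\mathcal N$ satisfies $\|Xq+\alpha_A\one_A-\kappa\|_\infty\le1$. For this $\kappa$, \eqref{eq:kkt} implies
\[
U(\kappa):=\#\{a:\zeta_a>\kappa_a-1\}\ge s_A,\qquad V(\kappa):=\#\{a:\zeta_a>\kappa_a+2\}\le\lambda .
\]
The second inequality holds because each $a$ counted by $V(\kappa)$ has $p_a>1/\lambda$.

Now fix $\kappa\in\mathcal N$. Concavity of $s\mapsto1-e^{-s}$ gives $\PP(\zeta_a>t+3)\ge e^{-3}\PP(\zeta_a>t)$ for all $t$. Conditionally on the set counted by $U$, the expectation of $e^{-V}$ is thus at most $(1-e^{-3}(1-e^{-1}))^U\le e^{-0.03U}$. By Markov's inequality,
\[
\PP(U>100\lambda,\ V\le\lambda)\le e^{-2\lambda}.
\]
The same argument applies to $s_B$. Altogether $\PP(|S|>200\lambda)\le(2N+22\lambda N^\ell)e^{-2\lambda}$, which is at most $e^{-\lambda}$ if $C_0$ is large.
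\end{proof}

\subsection{Stein's method}

Let $g$ be a standard Gaussian variable, with density $\varphi$. We call $\psi:\R\to\R$ \emph{admissible} if it is bounded and continuous and $\E\psi(g)=\E g\psi(g)=0$.

\begin{lemma}\label{lem:psi}
Suppose that $\xi_i$ satisfies \eqref{eq:class} and $\E\xi_i^3=0$. Then there is an admissible $\psi_i$ with $\|\psi_i\|_\infty\le2e^{M^2/2}$ such that, whenever $h'$ is Lipschitz,
\[
\E h(\xi_i)-\E h(g)=\E[\psi_i(g)h''(g)].
\]
\end{lemma}

\begin{proof}
Let $\chi(y)=\frac12(\E|\xi_i-y|-\E|g-y|)$. Since the means agree, Taylor's formula gives $\E h(\xi_i)-\E h(g)=\int h''\chi$, both for $h$ as above and for polynomials. The choices $h(y)=y^2$ and $h(y)=y^3$ show that $\int\chi=\int y\chi=0$. We have $|\chi|\le1/2$ everywhere. For $|y|\ge M$ we have $|\chi(y)|=\E(g-|y|)_+\le\varphi(y)$. Take $\psi_i=\chi/\varphi$.
\end{proof}

\noindent A random vector $\eta$ in $\R^d$ is \emph{strongly log-concave} if it has a density $e^{-V}$ with $V(x)-\|x\|_2^2/2$ finite and convex. We use two classical facts; see \cite{BL76}. First, by Pr\'ekopa's theorem, the coordinates of such a vector are strongly log-concave. Second, if $V\in C^2$ and $\nabla^2V\succeq\Gamma^{-1}$ for a positive definite matrix $\Gamma$, then every Lipschitz function $f\in C^1$ satisfies the Brascamp--Lieb inequality
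\begin{align}\label{eq:BL}
\Var f(\eta)\le\E\langle\Gamma\nabla f(\eta),\nabla f(\eta)\rangle .
\end{align}
For a real random variable $\eta$ put
\[
\delta(\eta):=(\E\eta)^2+1-\Var\eta .
\]
The following lemma rests on the known fact that a strongly log-concave variable has a Stein kernel bounded by one (see, e.g., \cite{Sau19}). We include the argument.

\begin{lemma}\label{lem:stein}
If $\eta$ is real and strongly log-concave, then $\Var\eta\le1$. Moreover, every admissible $\psi$ satisfies $|\E\psi(\eta)|\le4\|\psi\|_\infty\,\delta(\eta)$.
\end{lemma}

\begin{proof}
Let $\bar\eta=\E\eta$. The function $V'(y)-y+\bar\eta$ is nondecreasing and has mean zero under $e^{-V}$. Hence $H(x):=\int_x^\infty(V'(y)-y+\bar\eta)e^{-V(y)}\,dy\ge0$. For Lipschitz $f$, integration by parts gives
\[
\E[f'(\eta)-(\eta-\bar\eta)f(\eta)]=\int f'H .
\]
The choice $f(x)=x$ shows that $\int H=1-\Var\eta$. The Stein equation $f'(x)-(x-\bar\eta)f(x)=\psi(x)-\E\psi(\bar\eta+g)$ has a solution with $\|f'\|_\infty\le4\|\psi\|_\infty$ \cite[Lemma 2.4]{CGS11}. Therefore
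\[
|\E\psi(\eta)-\E\psi(\bar\eta+g)|\le4\|\psi\|_\infty(1-\Var\eta).
\]
The function $s\mapsto\E\psi(s+g)$ and its first derivative vanish at $0$. Its second derivative is $\E[\psi(s+g)(g^2-1)]$, which has modulus at most $2\|\psi\|_\infty$. So $|\E\psi(\bar\eta+g)|\le\|\psi\|_\infty\bar\eta^2$.
\end{proof}

\section{Main results}\label{sec:3}

We begin with the construction.

\begin{proposition}\label{prop:example}
There is a power of two $m_0=m_0(M)$ such that, for every power of two $m\ge m_0$, there are arrays $T_m$ and $T_m'$ with at most $m^C$ entries and with the following properties.
\begin{enumerate}
\item The entries of $T_m$ lie in $\{-1,1\}^{n_m}$, where $n_m\le Cm^2/\log m$.
\item $R_\infty(T_m')=1$, $R_4(T_m')^4\le2m$ and $R_2(T_m')\le m$.
\item Both arrays satisfy $e_\xi\ge c\sqrt m$ for every $\xi$ satisfying \eqref{eq:class}.
\end{enumerate}
\end{proposition}

\begin{proof}
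Fix a power of two $k=k(M)$ with $\E\max_{i\le k}|g_i|\ge12M$. Put
\[
r=\log_2m,\qquad \sigma=\Big\lceil\frac{4Mm}{kr}\Big\rceil .
\]
If $m_0$ is large, then $r\ge k$, $\sigma\ge M$ and
\begin{align}\label{eq:rsigma}
4Mm/k\le r\sigma\le5Mm/k .
\end{align}

\emph{Two norms.} Let $h_1,\dots,h_m\in\{-1,1\}^m$ be the rows of a Hadamard matrix. Split $\{1,\dots,m\}$ into $m/k$ blocks $Q$ of size $k$. For $x\in\R^m$ define
\[
\|x\|_H=\max_{j\le m}|\langle h_j,x\rangle|,\qquad \|x\|_*=\sum_Q\max_{i\in Q}|x_i| .
\]
Parseval's identity and the Cauchy--Schwarz inequality give
\begin{align}\label{eq:norms}
\|x\|_H\ge\|x\|_2\ge\sqrt{k/m}\,\|x\|_* .
\end{align}

\emph{The game.} Let $D\ge\sigma^2$ be an integer, and write the points of $\R^{m+krD}$ as $(x,x')$ with $x\in\R^m$. Split the coordinates of $x'$ into groups of size $D$, indexed by pairs $(j,l)$ with $j\le k$ and $l\le r$. Let $y_{jl}$ be $\sigma D^{-1/2}$ times the sum of the coordinates in group $(j,l)$.

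A row of the game is a pair $a=(Q,\epsilon)$, where $Q=\{i_1<\dots<i_k\}$ is a block and $\epsilon\in\{-1,1\}^{k\times r}$. A column is a vector $h\in\{\pm h_1,\dots,\pm h_m\}$. The payoff is
\[
\langle h,x-w^a\rangle,\qquad\text{where}\quad w^a=\sum_{j\le k}\Big(\sum_{l\le r}\epsilon_{jl}y_{jl}\Big)e_{i_j}.
\]
This is a linear form in $(x,x')$, with $m$ coefficients $\pm1$ and $krD$ coefficients $\pm\sigma D^{-1/2}$. The resulting array $T$ has at most $m^{k+2}$ entries, and
\[
R_\infty=1,\qquad R_2^2=m+kr\sigma^2\le Cm^2/\log m,\qquad R_4^4=m+kr\sigma^4/D .
\]
We obtain $T_m$ by taking $D=\sigma^2$, and $T_m'$ by taking $D=kr\sigma^4$. This proves (1) and (2) when $m_0$ is large.

A mixed strategy of the row player selects a point of $P=\operatorname{conv}\{w^a:a\in A\}$. Hence
\[
v_T(x,x')=\min_{w\in P}\|x-w\|_H .
\]
Put $d_j=\sum_{l\le r}|y_{jl}|$. For a fixed block $Q$, the points $w^{(Q,\epsilon)}$ have convex hull $\prod_j[-d_j,d_j]\subset\R^Q$. It follows that
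\begin{align}\label{eq:sandwich}
\{w:\|w\|_*\le\min_jd_j\}\subset P\subset\{w:\|w\|_*\le\max_jd_j\}.
\end{align}

\emph{Bounded input.} Let $(x,x')=\xi$. Then $\E y_{jl}^2=\sigma^2$ and $\E y_{jl}^4\le(3+M^2/D)\sigma^4\le4\sigma^4$. H\"older's inequality gives $\E|y_{jl}|\ge\sigma/2$. Thus $\E d_j\ge r\sigma/2$ and $\Var d_j\le r\sigma^2$, and Chebyshev's inequality yields
\[
\PP\big(\min_jd_j<r\sigma/4\big)\le16k/r .
\]
By \eqref{eq:rsigma} we always have $\|x\|_*\le Mm/k\le r\sigma/4$. So $x\in P$ and $v_T=0$ outside this exceptional event. On the event, $v_T\le\|x\|_H$ because $0\in P$. The event is independent of $x$, and therefore
\[
\E v_T(\xi)\le\frac{16k}{r}\,M\sqrt{2m\log(2m)}\le M\sqrt{m/k},
\]
provided that $m_0$ is large.

\emph{Gaussian input.} Let $(x,x')=G$. Now $\E\|x\|_*\ge12Mm/k$, while
\[
\E\max_jd_j\le\E d_1+\Big(\sum_j\Var d_j\Big)^{1/2}\le r\sigma+\sigma\sqrt{kr}\le10Mm/k .
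\]
By \eqref{eq:norms} and \eqref{eq:sandwich},
\[
\E v_T(G)\ge\sqrt{k/m}\ \E\big(\|x\|_*-\max_jd_j\big)\ge2M\sqrt{m/k}.
\]
Subtracting the two estimates proves (3).
\end{proof}

\begin{theorem}\label{thm:lower}
For every $M\ge1$ there are constants $c,C>0$ with the following properties.
\begin{enumerate}
\item Let $n\ge2$ and $C\log n\le u\le n/C$. There is an array $T$ in $\{-1,1\}^n$ with $\log|T|\le u$ such that, for every $\xi$ satisfying \eqref{eq:class},
\[
e_\xi(T)\ge c\,\frac{n^{1/4}u^{3/4}}{\sqrt{\log(n/u)}} .
\]
\item Let $0<\rho_\infty\le\rho_4\le\rho_2$. In some dimension there is an array $T$ with $R_p(T)\le\rho_p$ for $p=2,4,\infty$ and $\log|T|\le C\log(e\rho_2/\rho_\infty)$ such that, for every $\xi$ satisfying \eqref{eq:class},
\[
e_\xi(T)\ge c\,\Psi(\rho).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Put $\Lambda=n/u$. Let $m$ be the largest power of two not exceeding $c_1\sqrt\Lambda\log\Lambda$, where $c_1=c_1(M)$ is small. When $\Lambda$ is large enough, we have $m\ge m_0$ and $\frac13\log\Lambda\le\log m\le\log\Lambda$. Consequently $n_m\le\Lambda\log\Lambda$ and $\log|T_m|\le C_1\log\Lambda$, with $C_1=C_1(M)\ge1$.

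Let $\ell=\lfloor u/(C_1\log\Lambda)\rfloor$, which is at least $1$ by the assumption on $u$. Play $\ell$ copies of $T_m$ on disjoint sets of coordinates: the strategies are $\ell$-tuples and the payoffs are added. Products of optimal strategies show that the values add. This game has at most $e^u$ entries and uses $\ell n_m\le n$ coordinates. Give each remaining coordinate the coefficient $1$ in every entry, which adds a centered term to the value. Then
\[
e_\xi(T)\ge c\,\ell\sqrt m\ge c\,u\Lambda^{1/4}/\sqrt{\log\Lambda}.
\]

(2) Put $\omega=\frac12\min\{\rho_\infty,\rho_4^{4/3}\rho_2^{-1/3}\}$, so that $\Psi(\rho)=\sqrt{2\omega\rho_2}$. Let $m$ be the largest power of two not exceeding $\rho_2/\omega$. Note that $m\le2(\rho_2/\rho_\infty)^{4/3}$.

If $m\ge m_0$, take $T=\omega T_m'$. Then $R_\infty\le\rho_\infty$, $R_2\le\omega m\le\rho_2$ and $R_4^4\le2\omega^3\rho_2\le\rho_4^4$. Moreover $e_\xi(T)\ge c\,\omega\sqrt m\ge c\Psi(\rho)$. If $m<m_0$, then $\Psi(\rho)\le C\omega$, and $T=(\omega/m_0)T'_{m_0}$ has the required properties.
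\end{proof}

\noindent We turn to the upper bound. The second derivative \eqref{eq:second} depends on $x$ as well as on the saddle point. We therefore need a version of Lemma \ref{lem:stein} which allows a weight depending on all the coordinates.

\begin{lemma}\label{lem:weight}
Let $L$ be a linear map from $\R^d$ to a Euclidean space. Let $\eta$ have density $e^{-V}$ on $\R^d$. Suppose that $V,\phi\in C^2(\R^d)$ satisfy, at every point and in every direction $h$,
\[
\partial_h^2V\ge\|h\|_2^2+2\|Lh\|^2,\qquad |\phi|\le1,\qquad|\partial_h\phi|\le\|Lh\|,\qquad|\partial_h^2\phi|\le2\|Lh\|^2 .
\]
Then, for every admissible $\psi$ and every $i\le d$,
\[
|\E[\psi(\eta_i)\phi(\eta)]|\le20\|\psi\|_\infty\,\delta(\eta_i).
\]
\end{lemma}

\begin{proof}
Let $\Gamma=(\Id+L^*L)^{-1}$. By \eqref{eq:BL}, the bilinear form
\[
\mathcal D(f_1,f_2)=\E\langle\Gamma\nabla f_1(\eta),\nabla f_2(\eta)\rangle-\Cov(f_1(\eta),f_2(\eta))
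\]
is positive semidefinite. We have $\mathcal D(x_i,x_i)=\Gamma_{ii}-\Var\eta_i$. At each point, $\nabla\phi$ is the image under $L^*$ of a vector of length at most one. Hence $\mathcal D(\phi,\phi)\le\|L\Gamma L^*\|_{\rm op}\le1$, and the Cauchy--Schwarz inequality gives $\mathcal D(x_i,\phi)^2\le\Gamma_{ii}-\Var\eta_i$. Also
\[
\langle\Gamma e_i,\nabla\phi\rangle^2\le\|L\Gamma e_i\|^2=(\Gamma-\Gamma^2)_{ii}\le1-\Gamma_{ii}.
\]
Combining the last two estimates, we get
\begin{align}\label{eq:cov}
\Cov(\eta_i,\phi(\eta))^2\le2(1-\Var\eta_i)\le2\delta(\eta_i).
\end{align}

Introduce a sign $\varepsilon$ with $\PP(\varepsilon=\pm1\mid\eta)=(2\pm\phi(\eta))/4$. Then $\E[\varepsilon\mid\eta]=\phi(\eta)/2$ and $\Var\varepsilon\ge3/4$. Since $\partial_h^2\log(2\pm\phi)\le2\|Lh\|^2$, the vector $\eta$ is strongly log-concave given $\varepsilon$, and so is $\eta_i$. Lemma \ref{lem:stein} and the law of total variance give
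\[
|\E[\psi(\eta_i)\phi(\eta)]|=2|\E[\varepsilon\psi(\eta_i)]|\le8\|\psi\|_\infty\big(\delta(\eta_i)+2\Var\E[\eta_i\mid\varepsilon]\big).
\]
As $\E[\eta_i\mid\varepsilon]$ is an affine function of $\varepsilon$, its variance is $\Cov(\eta_i,\varepsilon)^2/\Var\varepsilon$. By \eqref{eq:cov} this is at most $\frac23\delta(\eta_i)$, and the lemma follows.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\xi$ satisfy \eqref{eq:class} and $\E\xi_i^3=0$ for all $i$. Let $T$ be an array, let $R\ge\max\{1,R_2(T)\}$, and put $u=\log(e|T|R)$. Then
\[
|e_\xi(T)|\le C\big(u+R_\infty(T)^2R^2u^5\big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: parameters.} Put $W=10MR\sqrt u$ and $\lambda=\lceil C_2W^2u^2\rceil$ with $C_2\ge1$. Repeat each row and each column $\lambda$ times. This changes neither $v_T$ nor the set of entries, and $|T|$ will still denote the original size. Now $\lambda\le N\le2\lambda|T|$, so
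\[
\log(2N)\le5u+\log(800C_2M^2).
\]
We may therefore fix $C_2=C_2(M)$ so that $\lambda\ge C_0W^2\log^2(2N)$. With this choice,
\begin{align}\label{eq:sizes}
\lambda\le CR^2u^3,\qquad N\le Ce^{5u},\qquad\sum_i\tau_i^2\le|T|R^2\le e^{2u}.
\end{align}

Take $\xi,G,\zeta$ independent. For $I\subset\{1,\dots,n\}$, let $x^I$ have coordinates $g_i$ for $i\in I$ and $\xi_i$ otherwise. Put $\Phi(I)=\E F(x^I,\zeta)$. By Lemma \ref{lem:F}(4),
\begin{align}\label{eq:smooth}
|e_\xi(T)|\le Cu+|\Phi(\{1,\dots,n\})-\Phi(\varnothing)| .
\end{align}
By Lemmas \ref{lem:F}(1) and \ref{lem:psi},
\begin{align}\label{eq:Sigma}
\Sigma(I):=\sum_{i\in I}|\Phi(I)-\Phi(I\setminus\{i\})|=\sum_{i\in I}\big|\E[\psi_i(g_i)\,\partial_i^2F(x^I,\zeta)]\big| .
\end{align}

In Steps 2 and 3 we fix $I$, write $x=x^I$, and let $z$ be the saddle point at $(x,\zeta)$. The coordinates of $x$ are sub-Gaussian with parameter $M$, so $\PP(\|X(x)\|_\infty>W)\le2|T|e^{-50u}$ and $\E\|X(x)\|_\infty^4\le CW^4$. Lemma \ref{lem:sparse} now gives
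\begin{align}\label{eq:bad}
\PP(|S|>200\lambda)\le3e^{-49u}.
\end{align}
We have $|S|\le N$ and $\|K_S(x)\|_{\HS}\le|S|\,\|X(x)\|_\infty/\lambda$. Hence \eqref{eq:sizes}, \eqref{eq:bad} and the Cauchy--Schwarz inequality yield
\begin{align}\label{eq:moments}
\E|S|\le C\lambda,\qquad\E\|K_S(x)\|_{\HS}^2\le CW^2 .
\end{align}

\emph{Step 2: conditioning.} Let $Z$ be an $N\times N$ matrix of standard Gaussian variables, independent of each other and of everything else. Set
\[
Y=2K_S(x)+Z,\qquad\mathcal O=(\xi_{I^c},z,Y).
\]
By Bayes' formula, the conditional density $e^{-V}$ of $x_I=G_I$ given $\mathcal O$ is proportional to
\[
\exp\big(-\tfrac12\|x_I\|_2^2\big)\,f_x(z)\,\exp\big(-\tfrac12\|Y-2K_S(x)\|_{\HS}^2\big).
\]
The Gibbs weights in \eqref{eq:density} are log-concave, and the determinant is controlled by \eqref{eq:det}. Therefore
\[
\partial_h^2V\ge\|h\|_2^2+(4-1)\|K_S(h)\|_{\HS}^2\qquad(h\in\R^I).
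\]

The vector $w_i$ is determined by $z$. So \eqref{eq:second} can be written as $\partial_i^2F=\lambda^{-1}\|w_i\|_2^2\,\phi_i(x_I)$, where
\[
\phi_i(x_I)=-\langle\Theta\hat w_i,(\Id+K_S(x))^{-1}\hat w_i\rangle
\]
and the unit vector $\hat w_i$ is determined by $z$. Differentiating the inverse, whose operator norm is at most one, we get
\[
|\phi_i|\le1,\qquad|\partial_h\phi_i|\le\|K_S(h)\|_{\HS},\qquad|\partial_h^2\phi_i|\le2\|K_S(h)\|_{\HS}^2 .
\]
Thus Lemma \ref{lem:weight} applies conditionally on $\mathcal O$, with $Lh=K_S(h)$.

Let $\bar x=\E[G_I\mid\mathcal O]$ and $\delta_i=\bar x_i^2+1-\Var(g_i\mid\mathcal O)\ge0$. The law of total variance gives $\E\delta_i=2\E\bar x_i^2$. The event $\{|S|\le200\lambda\}$ is determined by $\mathcal O$, and on it $\lambda^{-1}\|w_i\|_2^2\le200R_\infty^2$. On its complement we use $|\partial_i^2F|\le N\tau_i^2$. From \eqref{eq:Sigma}, \eqref{eq:sizes} and \eqref{eq:bad} we conclude that
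\begin{align}\label{eq:step2}
\Sigma(I)\le CR_\infty^2\sum_{i\in I}\E\delta_i+Ce^{7u}e^{-49u}\le CR_\infty^2\,\E\|\bar x\|_2^2+C .
\end{align}

\emph{Step 3: the information in $\mathcal O$.} Let $\pi$ be the product of the measure $\sum_SN^{-2|S|}\nu_S$ and the law of $Z$. Its total mass is at most $(1+N^{-2})^N-1\le1$. Given $x$, the pair $(z,Y)$ has the following density with respect to $\pi$:
\[
\mathcal L=N^{2|S|}f_x(z)\exp\big(2\langle Y,K_S(x)\rangle_{\HS}-2\|K_S(x)\|_{\HS}^2\big).
\]
Recall that $\bar x$ is a function of $(\xi_{I^c},z,Y)$. Integrating first in $G_I$, we find
\[
\E\big[\mathcal L^{-1}e^{\langle\bar x,G_I\rangle-\|\bar x\|_2^2/2}\big]=\E\int e^{\langle\bar x,G_I\rangle-\|\bar x\|_2^2/2}\,d\pi(z,Y)\le1 .
\]
Since $\E\langle\bar x,G_I\rangle=\E\|\bar x\|_2^2$, Jensen's inequality gives $\frac12\E\|\bar x\|_2^2\le\E\log\mathcal L$. By \eqref{eq:density}, \eqref{eq:det} and $\lambda\le N$,
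\[
\log f_x(z)\le|S|\log N+\tfrac12\|K_S(x)\|_{\HS}^2 .
\]
Using $Y=2K_S(x)+Z$ and \eqref{eq:moments}, we obtain
\[
\tfrac12\E\|\bar x\|_2^2\le3\log N\cdot\E|S|+\tfrac52\E\|K_S(x)\|_{\HS}^2\le C\lambda u\le CR^2u^4 .
\]
Together with \eqref{eq:step2}, this shows that for every $I$,
\begin{align}\label{eq:step3}
\Sigma(I)\le C(1+R_\infty^2R^2u^4).
\end{align}

\emph{Step 4: interpolation.} Let $I_\theta$ contain each index independently with probability $\theta$. Then
\[
\frac d{d\theta}\E\Phi(I_\theta)=\frac1\theta\,\E\sum_{i\in I_\theta}\big(\Phi(I_\theta)-\Phi(I_\theta\setminus\{i\})\big).
\]
The bound $|\partial_i^2F|\le N\tau_i^2$ and \eqref{eq:sizes} give $\E\Sigma(I_\theta)\le C\theta e^{7u}$. We use this estimate for $\theta\le e^{-7u}$, and \eqref{eq:step3} for larger $\theta$. It follows that
\[
|\Phi(\{1,\dots,n\})-\Phi(\varnothing)|\le\int_0^1\E\Sigma(I_\theta)\,\frac{d\theta}\theta\le Cu\,(1+R_\infty^2R^2u^4).
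\]
In view of \eqref{eq:smooth}, this proves the proposition.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\xi$ satisfy \eqref{eq:class} and $\E\xi_i^3=0$ for all $i$. Let $0<\rho_\infty\le\rho_4\le\rho_2$, and let $T$ be an array with $R_p(T)\le\rho_p$ for $p=2,4,\infty$. Then
\[
|\E v_T(\xi)-\E v_T(G)|\le C\min\big\{\sqrt{\rho_2\rho_\infty},\ \rho_2^{1/3}\rho_4^{2/3}\big\}\log^2\Big(\frac{e|T|\rho_2}{\rho_\infty}\Big),
\]
where $C$ depends only on $M$.
\end{theorem}

\begin{proof}
Let $u_0=\log(e|T|\rho_2/\rho_\infty)$ and $\beta=(u_0\sqrt{\rho_2\rho_\infty})^{-1}$. If $\beta\rho_2\ge1$, apply Proposition \ref{prop:upper} to $\beta T$ with $R=\beta\rho_2$. There $u\le u_0$, so
\[
\beta|e_\xi(T)|\le C(u_0+\beta^4\rho_\infty^2\rho_2^2u_0^5)=2Cu_0 .
\]
If $\beta\rho_2<1$, then \eqref{eq:trivial} with $T'=0$ gives $\beta|e_\xi(T)|\le C\sqrt{u_0}$. In both cases
\begin{align}\label{eq:first}
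|e_\xi(T)|\le C\sqrt{\rho_2\rho_\infty}\,\log^2(e|T|\rho_2/\rho_\infty).
\end{align}
This argument did not use $\rho_4$.

Now put $\omega=\rho_4^{4/3}\rho_2^{-1/3}\le\rho_2$. Obtain $T'$ from $T$ by replacing with zero every coefficient of modulus greater than $\omega$. Then
\[
R_\infty(T')\le\omega,\qquad R_2(T')\le\rho_2,\qquad R_2(T-T')\le\rho_4^2/\omega .
\]
We have $\sqrt{\rho_2\omega}=\rho_4^2/\omega=\rho_2^{1/3}\rho_4^{2/3}$ and $\rho_2/\omega\le(\rho_2/\rho_\infty)^{4/3}$. The second bound therefore follows from \eqref{eq:trivial} and from \eqref{eq:first}, applied to $T'$ with $\omega$ in place of $\rho_\infty$.
\end{proof}

\section{Discussions and further remarks}\label{sec:4}

\subsection{Discussion: Theorem \ref{thm:old} versus Theorems \ref{thm:lower} and \ref{thm:upper}}

Take $\xi$ to be Rademacher. For coefficients in $\{-1,1\}^n$, Theorem \ref{thm:upper} gives $|e_\xi(T)|\le Cn^{1/4}\log^2(en|T|)$. Theorem \ref{thm:lower}(1) with $u=C\log n$ gives, for large $n$, games of polynomial size with $e_\xi(T)\ge c(n\log n)^{1/4}$. So the exponent $1/4$ of Theorem \ref{thm:old} is the exact one for games, in contrast with Remark \ref{rem:sup}.

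For general coefficients, write $\rho_4=\vartheta\sqrt{\rho_2\rho_\infty}$ with $\vartheta\le1$. Sharma's parameter improves on Talagrand's when $\vartheta$ is small. Since $\rho_2/\rho_4\ge\vartheta^{-2}$, we have
\[
\Psi(\rho)\ge\vartheta^{-2/3}\rho_4 .
\]
Thus, whenever $R_4$ gains a power of $R_2/R_\infty$ for suprema, it is too small by a power of this ratio for games. The arrays $T_m'$ illustrate this. Their gap is at least $c\sqrt m\ge c\sqrt{R_2R_\infty}$, while the bound in Theorem \ref{thm:old}(2) would be at most $Cm^{1/4}(\log m)^{3/4}$.

Some gain does survive when $R_4$ is very small. The two terms of $\Psi$ cross at $\rho_4^4=\rho_2\rho_\infty^3$, and below this threshold the correct parameter is $\rho_2^{1/3}\rho_4^{2/3}$.

\subsection{Further remarks}

\subsubsection{Deterministic payoffs}

The derivative bounds for the log-partition function in \cite{Sha23} are unaffected if an arbitrary constant is added to each variable of the process. For games, such constants destroy the comparison. In the proof of Proposition \ref{prop:example}, discard $x'$ and let the points $w^a$ be the vertices of the fixed polytope $\{w:\|w\|_*\le Mm/k\}$. The game has polynomial size, and its random part has coefficients in $\{-1,1\}^m$. Its value vanishes at $\xi$, while \eqref{eq:norms} shows that its Gaussian expectation is at least $c\sqrt m=cR_2$.

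Consequently, no argument which is insensitive to such constants can prove Theorem \ref{thm:upper}. In our proof the size of the payoffs enters through Lemma \ref{lem:sparse} and \eqref{eq:moments}.

\subsubsection{What remains open}

We have not determined the power of $\log|T|$. In particular, we do not know whether Talagrand's inequality holds for games exactly as stated, with exponent $3/4$. Theorem \ref{thm:lower}(1), with $u$ proportional to $n$, excludes any smaller exponent. The assumption $\E\xi_i^3=0$ is not needed for the lower bounds, and we do not know whether Theorem \ref{thm:upper} holds without it. We have not tried to optimize the dependence of the constants on $M$.

\end{document}
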